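# A short proof of the Ky Fan norm perturbation bound for low-rank matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\hat A=A+E$, where $A$ has rank $r$, and let $M_l$ denote the rank-$l$ truncated singular value decomposition of a matrix $M$. Qi, Wang and Shao proved that $\|\hat A_r-A\|_{(k)}\le 3\|E_r\|_{(k)}$ in every Ky Fan norm. We prove this with one projection, a dimension count and one triangle inequality. The argument gives the stronger bound $\|E_r\|_{(k)}+\|E_{2r}\|_{(k)}$. When both dimensions are at least $2r$, this determines the best constant for each Ky Fan norm and each Schatten-$q$ norm, closing a gap left by Luo, Han and Zhang for $2<q<\infty$. We also give short proofs of the minimax lower bound for estimating $A$ and of the $\sin\Theta$ upper bounds for its singular subspaces.

**Keywords:** truncated singular value decomposition; Ky Fan norm; Schatten norm; perturbation bound; low-rank matrix estimation

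**Mathematics Subject Classification:** 15A42, 15A60, 65F55

## 1. Introduction

A standard way to recover a low-rank matrix from a noisy observation is to truncate the singular value decomposition (SVD). Consider the model

$$\hat A=A+E\in\mathbb R^{d_1\times d_2},$$

where the signal $A$ has rank $r\ge1$ and the perturbation $E$ is arbitrary. Put $d=d_1\wedge d_2=\min\{d_1,d_2\}$, and fix SVDs

$$A=U\Sigma_rV^T,\qquad \hat A=\sum_{i=1}^{d}\hat\sigma_i\hat u_i\hat v_i^T. \tag{1.1}$$

Here $\Sigma_r$ is $r\times r$, and we write $\hat U=[\hat u_1,\dots,\hat u_r]$ and $\hat V=[\hat v_1,\dots,\hat v_r]$.

Perturbation bounds for invariant and singular subspaces go back to Davis and Kahan [3] and Wedin [10], and Cai and Zhang [2] obtained rate-optimal bounds for the left and right subspaces separately. For the matrix $A$ itself, Luo, Han and Zhang [6] bounded the Schatten-$q$ error of the truncated SVD in terms of the $r$ largest singular values of $E$. Lyu and Wang [7] extended the spectral and Frobenius cases to signals of full rank, and Qi, Wang and Shao [8] adapted the method of [6] to Ky Fan norms. Our purpose is to give a simpler proof of the main theorem of [8].

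For any matrix $M$, let $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ be its singular values, continued by zeros. The Ky Fan, Schatten-$q$ and spectral norms are

$$\|M\|_{(k)}=\sum_{i=1}^k\sigma_i(M),\qquad \|M\|_q=\Big(\sum_i\sigma_i(M)^q\Big)^{1/q},\qquad \|M\|=\sigma_1(M).$$

We write $M_l$ for the sum of the first $l$ terms of a fixed SVD of $M$, so that $M_0=0$ and $M_l=M$ for $l\ge\operatorname{rank}(M)$. Ties between singular values may be broken in any way.

The main result is the following upper bound. The inequality between its outer terms is [8, Theorem 1.1].

**Theorem 1.1.** *If $\hat A=A+E\in\mathbb R^{d_1\times d_2}$ and $\operatorname{rank}(A)=r$, then for $1\le k\le d$,*

$$\|\hat A_r-A\|_{(k)}\le\|E_r\|_{(k)}+\|E_{2r}\|_{(k)}\le3\|E_r\|_{(k)}. \tag{1.2}$$

**Remark 1.1.** The only earlier proof that we know is that of [8], which follows [6]. It first establishes the projection bound $\|(I-\hat U\hat U^T)A\|_{(k)}\le2\|E_r\|_{(k)}$. That step uses a rank-constrained duality formula, derived from symmetric gauge functions and von Neumann's trace inequality. It also uses Mirsky's theorem for the auxiliary norm $M\mapsto\|M_r\|_{(k)}$. Our proof needs neither the projection bound nor these tools. Beyond elementary linear algebra, it assumes only the SVD and the fact that $\|\cdot\|_{(k)}$ is a norm.

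**Remark 1.2.** We start from the identity $\hat A_r-A=E-(\hat A-\hat A_r)$, which underlies the familiar bound $2\|E\|_{(k)}$, and project it onto the span of the columns of $\hat U$ and $A$. Restricting to a subspace that carries both the estimate and the target is a known device in the Euclidean and Frobenius norm analysis of iterative hard thresholding; see Blumensath and Davies [1] and Goldfarb and Ma [5]. What gives (1.2) is that the projected residual has rank at most $r$, although the subspace may have dimension $2r$.

The middle term of (1.2) also yields the best constants.

**Corollary 1.1.** *Under the assumptions of Theorem 1.1, every unitarily invariant norm satisfies*

$$|||\hat A_r-A|||\le|||E_r+E_{2r}|||. \tag{1.3}$$

*Moreover, for $1\le k\le d$ and $1\le q<\infty$,*

$$\|\hat A_r-A\|_{(k)}\le\Big(1+\frac{k\wedge 2r}{k\wedge r}\Big)\|E_r\|_{(k)},\qquad \|\hat A_r-A\|_q\le(2^q+1)^{1/q}\|E_r\|_q. \tag{1.4}$$

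*If $2r\le d$, neither constant in (1.4) can be reduced.*

**Remark 1.3.** For $1\le q\le2$, the Schatten bound is due to Luo, Han and Zhang [6, Theorem 1]. For $2<q<\infty$, they placed the best constant between $(2^q+1)^{1/q}$ and $\sqrt5$ and asked for the gap to be closed. Corollary 1.1 shows that the lower value is correct. The example that we use for sharpness is theirs.

To compare the truncated SVD with other estimators, consider for $t>0$ the class used in [8],

$$\mathcal F_r(t)=\{(A,E):\ A,E\in\mathbb R^{d_1\times d_2},\ \operatorname{rank}(A)=r,\ \|E\|_{(k)}\le t\}.$$

**Theorem 1.2.** *Let $1\le r,k\le d$ and $t>0$. With the infimum taken over all $\mathbb R^{d_1\times d_2}$-valued functions $\tilde A$ of $A+E$,*

$$\inf_{\tilde A}\sup_{(A,E)\in\mathcal F_r(t)}\|\tilde A-A\|_{(k)}=t.$$

This contains [8, Theorem 1.2], which gives the lower bound $t/2$ when $2r\le d$. The lower bound $t$ remains valid on the larger class defined by $\|E_r\|_{(k)}\le t$. By Theorem 1.1, $\hat A_r$ is therefore minimax on that class up to a factor of at most $3$.

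Finally, Section 3 derives the $\sin\Theta$ upper bounds of [8] directly from (1.2).

## 2. Proofs

### 2.1. Auxiliary lemma

We need two classical singular value inequalities, the second of which is a case of Weyl's inequality (see [9]). We include the standard proof.

**Lemma 2.1.** *Let $B,X,L$ be real matrices of compatible sizes, with $\operatorname{rank}(L)\le r$. Then for all $i\ge1$,*

$$\sigma_i(BX)\le\|B\|\,\sigma_i(X),\qquad \sigma_{r+i}(L+X)\le\sigma_i(X).$$

*Proof.* If $\operatorname{rank}(N)<j$, then $\sigma_j(M)\le\|M-N\|$. Indeed, when $\sigma_j(M)>0$, the span of the first $j$ right singular vectors of $M$ contains a unit vector $x$ with $Nx=0$, and $\|(M-N)x\|=\|Mx\|\ge\sigma_j(M)$. Apply this with

$$(M,N,j)=(BX,\ BX_{i-1},\ i)\quad\text{and}\quad(M,N,j)=(L+X,\ L+X_{i-1},\ r+i),$$

and use $\|X-X_{i-1}\|=\sigma_i(X)$. □

### 2.2. Proof of Theorem 1.1

*Proof.* Let $R=\hat A-\hat A_r$, and let $P$ be the orthogonal projection onto the space $S$ spanned by the columns of $\hat U$ and $A$. The columns of $\hat A_r-A=E-R$ lie in $S$, so

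$$\hat A_r-A=PE-PR. \tag{2.1}$$

Since $\dim S\le2r$, we have $\operatorname{rank}(PE)\le2r$. The columns of $PR$ lie in $S$ and are orthogonal to $\hat u_1,\dots,\hat u_r\in S$, because $\hat U^TPR=\hat U^TR=0$. Hence $\operatorname{rank}(PR)\le r$. By Lemma 2.1, for every $i$,

$$\sigma_i(PE)\le\sigma_i(E),\qquad \sigma_i(PR)\le\sigma_i(R)=\sigma_{r+i}(A+E)\le\sigma_i(E).$$

The triangle inequality in (2.1) now gives

$$\|\hat A_r-A\|_{(k)}\le\|PE\|_{(k)}+\|PR\|_{(k)}\le\|E_{2r}\|_{(k)}+\|E_r\|_{(k)}.$$

Finally, $\|E_{2r}\|_{(k)}\le2\|E_r\|_{(k)}$ because $\sigma_{r+i}(E)\le\sigma_i(E)$. □

### 2.3. Proof of Corollary 1.1

*Proof.* Fan's dominance theorem [4, 9] states that if $X,Y\in\mathbb R^{d_1\times d_2}$ satisfy $\|X\|_{(k)}\le\|Y\|_{(k)}$ for all $1\le k\le d$, then $|||X|||\le|||Y|||$ in every unitarily invariant norm.

Put $e_i=\sigma_i(E)$. Since $E_r$ and $E_{2r}$ come from the same SVD, the singular values of their sum are, in decreasing order,

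$$2e_1,\dots,2e_r,\ e_{r+1},\dots,e_{2r},\ 0,\dots$$

Thus the middle term of (1.2) equals $\|E_r+E_{2r}\|_{(k)}$, and (1.3) follows. In particular,

$$\|\hat A_r-A\|_q^q\le2^q\sum_{i=1}^re_i^q+\sum_{i=r+1}^{2r}e_i^q\le(2^q+1)\|E_r\|_q^q.$$

The average of $e_1,\dots,e_j$ is nonincreasing in $j$, so

$$\frac{\|E_{2r}\|_{(k)}}{k\wedge2r}\le\frac{\|E_r\|_{(k)}}{k\wedge r}.$$

Together with (1.2), this proves the Ky Fan bound in (1.4).

Now suppose $2r\le d$. As in [6, Theorem 3], take $0<\eta<1$ and the $d_1\times d_2$ block diagonal matrices

$$A=\operatorname{diag}(2I_r,\ 0_{r\times r},\ 0),\qquad E=\operatorname{diag}\big(-(1+\eta)I_r,\ I_r,\ 0\big). \tag{2.2}$$

Then $\hat A=\operatorname{diag}((1-\eta)I_r,I_r,0)$ and $\hat A_r-A=\operatorname{diag}(-2I_r,I_r,0)$. Therefore

$$\frac{\|\hat A_r-A\|_{(k)}}{\|E_r\|_{(k)}}=\frac{(k\wedge r)+(k\wedge2r)}{(1+\eta)(k\wedge r)},\qquad \frac{\|\hat A_r-A\|_q}{\|E_r\|_q}=\frac{(2^q+1)^{1/q}}{1+\eta}.$$

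Letting $\eta\to0$ shows that both constants are best possible. □

### 2.4. Proof of Theorem 1.2

*Proof.* We use the two-point argument of [6, 8] with a different pair of points. Choose $B$ of rank $r$ with $\|B\|_{(k)}=t$. The pairs $(B,-B)$ and $(-B,B)$ both belong to $\mathcal F_r(t)$, and both give the observation $0$. If an estimator takes the value $C$ at $0$, then

$$\|C-B\|_{(k)}+\|C+B\|_{(k)}\ge\|2B\|_{(k)}=2t,$$

so its error is at least $t$ on one of the two pairs. Conversely, the estimator $\tilde A=\hat A$ has error $\|E\|_{(k)}\le t$ throughout $\mathcal F_r(t)$. □

## 3. Perturbation bounds of singular subspaces

Let $\Theta(\hat U,U)$ be the diagonal matrix of the principal angles $\arccos\sigma_i(\hat U^TU)$, $1\le i\le r$, and put $Q=I-\hat U\hat U^T$. Since $(QU)^T(QU)=I_r-(\hat U^TU)^T(\hat U^TU)$, the singular values of $QU$ are the sines of these angles. Thus

$$\|\sin\Theta(\hat U,U)\|_{(k)}=\sum_{i=1}^{k\wedge r}\sigma_i(QU). \tag{3.1}$$

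### 3.1. Upper bounds

**Theorem 3.1** ([8, Theorem 3.1])**.** *If $\hat A=A+E$ and $\operatorname{rank}(A)=r$, with SVDs as in (1.1), then for $1\le k\le d$,*

$$\max\big\{\|\sin\Theta(\hat U,U)\|_{(k)},\ \|\sin\Theta(\hat V,V)\|_{(k)}\big\}\le\frac{2\|E_r\|_{(k)}}{\sigma_r(A)}.$$

*Proof.* From $U=AV\Sigma_r^{-1}$ and $Q\hat A_r=0$, we get $QU=Q(A-\hat A_r)V\Sigma_r^{-1}$. The first inequality of Lemma 2.1 and its transpose give

$$\sigma_i(QU)\le\frac{\sigma_i(\hat A_r-A)}{\sigma_r(A)}.$$

Sum over $i\le k\wedge r$ and use (3.1). The first inequality in (1.2) gives $\|\hat A_r-A\|_{(k\wedge r)}\le2\|E_r\|_{(k)}$, which proves the bound for $\hat U$. Transposing the model proves the bound for $\hat V$. □

### 3.2. Lower bounds

If $2r\le d$, the constant $2$ in Theorem 3.1 cannot be reduced. In example (2.2), all principal angles equal $\pi/2$, so both $\sin\Theta$ distances equal $k\wedge r$. The upper bound equals $(1+\eta)(k\wedge r)$, and $\eta$ may be arbitrarily small.

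This sharpness statement concerns the estimators $\hat U$ and $\hat V$. A minimax lower bound over all subspace estimators is given in [8, Theorem 3.2]. Its proof is independent of the upper bounds, and we do not revisit it.

## 4. Conclusions

For a signal of rank $r$, one projection writes the error of the truncated SVD as a difference of two matrices, of ranks at most $2r$ and $r$, whose singular values are bounded by those of the perturbation. This proves the Ky Fan bound of Qi, Wang and Shao in all dimensions and explains its constant as $3=2+1$. The same decomposition gives a bound in every unitarily invariant norm and, when $2r\le d_1\wedge d_2$, the best Ky Fan and Schatten constants.
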